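# A Short Proof of the Landscape Theorem for Spiked Matrix Recovery with Generative Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the spike of a noisy rank-one matrix lies in the range of a generative network, it can be estimated by least squares over the latent space. Cocola, Hand and Voroninski proved that, for an expansive Gaussian ReLU network, this nonconvex objective has a descent direction everywhere except at the origin and in two small balls. We give a short, self-contained proof of their theorem for both the Wishart and the Wigner model. The original proof depends on the uniform concentration of a discontinuous matrix-valued function of the weights. Ours needs only the concentration of inner products, which is a routine net argument, and recovers derivatives from the convexity of the ReLU. The critical points are then located by two scalar inequalities. The proof also improves the dependence on the depth in both the hypotheses and the conclusions.

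## 1 Introduction

A spike $y_\star\in\mathbb R^n$ is to be estimated from a noisy rank-one matrix $Y$, generated in one of two standard ways.

- **Spiked Wishart Model.** Here $Y=\xi y_\star^\top+\sigma Z\in\mathbb R^{N\times n}$, and the entries of $\xi\in\mathbb R^N$ and $Z$ are independent $\mathcal N(0,1)$ variables.
- **Spiked Wigner Model.** Here $Y=y_\star y_\star^\top+\nu\mathcal H\in\mathbb R^{n\times n}$. The matrix $\mathcal H$ is symmetric, with independent entries $\mathcal H_{ii}\sim\mathcal N(0,2/n)$ and $\mathcal H_{ij}\sim\mathcal N(0,1/n)$ for $i<j$.

The prior information is that $y_\star=G(x_\star)$ for some nonzero $x_\star\in\mathbb R^k$, where

$$G(x)=\operatorname{relu}(W_d\cdots\operatorname{relu}(W_2\operatorname{relu}(W_1x))\cdots),\qquad W_i\in\mathbb R^{n_i\times n_{i-1}},$$

with $k=n_0<n_1<\dots<n_d=n$ and $d\ge2$. The variables $\xi$, $Z$ and $\mathcal H$ are independent of the weights.

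Cocola, Hand and Voroninski [6] showed that, for Gaussian weights, least squares over the range of $G$ has a benign landscape at a sample size proportional to $k$, up to logarithms. Their proof has three long components, which draw on [11] and [12]. The first is the Weight Distribution Condition (WDC) for Gaussian matrices. The second propagates it through products of $2d$ matrices. The third is a case analysis of a vector field written with sums and products of iterated angles.

This paper proves the same theorem without the WDC and without any lemma from those works. Only textbook tools are cited, and each is stated where it is used.

### 1.1 Problem formulation and main results

The objective is

$$f(x)=\tfrac14\|G(x)G(x)^\top-M\|_F^2,$$

with $M=Y^\top Y/N-\sigma^2I_n$ in the Wishart model and $M=Y$ in the Wigner model.

**Theorem 1 (Informal).** *Fix the depth, and let each Gaussian layer expand by a large constant factor. Suppose that $k\log n/N$ (Wishart) or $\nu^2k\log n/n$ (Wigner) is small. Then there is a number $\rho_d\in(0,1]$ such that, with high probability:*

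*A. every negative subgradient of $f$ is a descent direction, except at $0$ and near $x_\star$ and $-\rho_dx_\star$;*

*B. the origin is a local maximum, and $f$ is smaller near $x_\star$ than near $-\rho_dx_\star$;*

*C. the relative error of $G(x)$ is at most a constant times the relative error of $x$.*

Section 3 gives the precise statements. Appendix A contains the deterministic part of the proof and Appendix B the probabilistic part.

## 2 Related work

**Landscapes under a generative network prior.** Hand and Voroninski [11] introduced the WDC and the strategy of comparing subgradients with an explicit field $h_x$. We keep that strategy, and our field is that of [6] up to scaling. The decay of angles and the bound $d^{-3}$ in Lemma 1 also come from [11, 12], and we reprove them. Controlling the noise by counting linear pieces is an idea of Heckel, Huang, Hand and Voroninski [12], which [6] adapted to spiked matrices. These models had earlier been studied asymptotically in [2], and a convergent algorithm was later analyzed in [7].

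**Relaxing the conditions on the weights.** Daskalakis, Rohatgi and Zampetakis [8] proved the WDC under constant expansion, which removes a logarithm from the hypothesis of [6]. Ordinary nets lose this logarithm, so they developed a concentration theorem for pseudo-Lipschitz functions. Cocola [5] restricted the WDC to the range of the network and sharpened the count of linear pieces. His result allows contractive layers when the layers are independent, a setting we do not treat. Both papers reuse the existing analysis of $h_x$.

**Kernels and subgradients.** The arc-cosine kernel and its iterates are due to Cho and Saul [3]. The action of random ReLU layers on angles and distances is studied in [10], and recently in [14]. That uniformly close convex functions have close subdifferentials is a classical principle [1]. Davis, Drusvyatskiy and Paquette [9] used a quantitative form of it to study the landscape of phase retrieval. We apply the principle inside each layer rather than to the objective.

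## 3 The landscape under a generative network prior

**Assumption 1.** For each $i$, the entries of $W_i$ are i.i.d. $\mathcal N(0,1/n_i)$ and $n_i\ge c\,\epsilon^{-2}\log(1/\epsilon)\,n_{i-1}$. Here $0<\epsilon\le1/2$ and $c$ is a large universal constant. Different layers may be dependent.

We write $\partial f$ for the Clarke subdifferential and $\mathcal B(x,r)$ for the closed Euclidean ball. The normalized directional derivative is $D_vf(x)=\lim_{s\downarrow0}\frac{f(x+sv)-f(x)}{s\|v\|}$. The constants $K_1,K_2,K_3$ below are positive and universal.

**Theorem 2 (Global landscape).** *Let Assumption 1 hold, put $L=k\log(n_1n_2\cdots n_d)$, and define:*

- *for the **Spiked Wishart Model**, $\omega=(\|y_\star\|^2+\sigma^2)\max\{\sqrt{L/N},\,L/N\}$;*
- *for the **Spiked Wigner Model**, $\omega=\nu\sqrt{L/n}$.*

*Set*

$$\bar\omega=\frac{2^d\omega}{\|x_\star\|^2},\qquad\beta=d^2\sqrt\epsilon+\bar\omega,\qquad r_+=K_2d^3\beta\,\|x_\star\|,\qquad r_-=K_2\sqrt{d^3\beta}\,\|x_\star\|.$$

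*With probability at least $1-2e^{-k\log n}-\sum_{i=1}^de^{-n_{i-1}}$, the following hold whenever $\beta\le K_1$.*

1. *If $x\notin\mathcal B(x_\star,r_+)\cup\mathcal B(-\rho_dx_\star,r_-)\cup\{0\}$ and $v\in\partial f(x)$, then $v\ne0$ and $D_{-v}f(x)<0$.*
2. *If $0<\|x\|\le\|x_\star\|/4$ and $v\in\partial f(x)$, then $\langle x,v\rangle<0$.*
3. *$D_vf(0)=0$ for every $v\ne0$.*

*The number $\rho_d\in[1/\pi,1]$ depends only on $d$ and tends to $1$ as $d\to\infty$.*

This statement contains [6, Theorem 2], with the same $\rho_d$. The table compares the two up to universal constants.

| | [6, Theorem 2] | Theorem 2 above |
|---|---|---|
| required $n_i/n_{i-1}$ | $\epsilon^{-2}\log(1/\epsilon)\log n_{i-1}$ | $\epsilon^{-2}\log(1/\epsilon)$ |
| $L$ | $k\log(3n_1^dn_2^{d-1}\cdots n_d)$ | $k\log(n_1\cdots n_d)$ |
| largest $\epsilon$ | $d^{-96}$ | $d^{-4}$ |
| largest $\bar\omega$ | $d^{-44}$ | $1$ |
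| $r_+/\lVert x_\star\rVert$ | $d^{14}\epsilon^{1/2}+d^{10}\bar\omega$ | $d^5\epsilon^{1/2}+d^3\bar\omega$ |
| $r_-/\lVert x_\star\rVert$ | $d^{12}\epsilon^{1/4}+d^{10}\bar\omega^{1/2}$ | $d^{5/2}\epsilon^{1/4}+d^{3/2}\bar\omega^{1/2}$ |

In [6] the radius in item 2 is $\|x_\star\|/16\pi$. The failure probability there is $2e^{-k\log n}+\sum_i8n_ie^{-\gamma_\epsilon n_{i-1}}$, which we obtain with $\gamma_\epsilon=1$. The first row of the table presumes $k\ge2$. For $k=1$ that failure bound exceeds one, so there is nothing to prove.

The same estimates describe what happens inside the two balls.

**Proposition 1.** *On the event of Theorem 2, suppose that $\beta\le K_1$.*

*A. If $\beta\le K_3d^{-3}$, then $f(x)<f(x')$ for all $x\in\mathcal B(x_\star,K_3d^{-3}\|x_\star\|)$ and $x'\in\mathcal B(-\rho_dx_\star,K_3d^{-3}\|x_\star\|)$.*

*B. For all $x$, we have $\|G(x)-y_\star\|\le4\|y_\star\|\,\|x-x_\star\|/\|x_\star\|$.*

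Under the hypotheses of [6], the radii in that paper are at most a small multiple of $d^{-12}\|x_\star\|$. Hence [6, Proposition 1] follows as well.

### 3.1 Proof outline and techniques

For vectors $x,z$ at angle $\theta\in[0,\pi]$, define

$$\Phi(x,z)=\|x\|\|z\|\,\kappa(\cos\theta),\qquad\kappa(\cos\theta)=\frac{(\pi-\theta)\cos\theta+\sin\theta}{\pi},$$

with $\Phi=0$ if either vector vanishes. This is the arc-cosine kernel. Everything we need from a layer is contained in one scalar inequality.

**Definition 1 (Kernel Condition).** Let $\Phi_W(x,z)=\langle\operatorname{relu}(Wx),\operatorname{relu}(Wz)\rangle$. The matrix $W$ satisfies the **Kernel Condition (KC)** with constant $\epsilon$ if

$$|\Phi_W(x,z)-\Phi(x,z)|\le\epsilon\|x\|\|z\|\qquad\text{for all }x,z.$$

The WDC controls the whole matrix $\sum_j1_{\langle w_j,x\rangle>0}1_{\langle w_j,z\rangle>0}\,w_jw_j^\top$, where the $w_j$ are the rows of $W$. That matrix is discontinuous in $(x,z)$. Up to normalization, the KC retains only its pairing with $x$ and $z$, which is Lipschitz. The proof then has four steps.

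1. An ordinary net shows that each $\sqrt2\,W_i$ satisfies the KC (Lemma 6).
2. The function $\Phi_W(\cdot,z)$ is convex, so its subgradients lie within $O(\sqrt\epsilon)$ of the gradient of $\Phi(\cdot,z)$. The KC also bounds the norm of every linear piece of the layer (Lemma 2). The square root costs nothing, since it is already present in the radii of [6].
3. We push one tangent vector through the network. This expresses the subgradients of $f$ through the $d$-fold composition $F=\kappa\circ\dots\circ\kappa$ and its derivative (Lemmas 3 and 4).
4. After normalization, a subgradient at radius $r$ and angle $\theta$ from $x_\star$ has radial part about $r^2-F^2$ and tangential part of size about $FF'\sin\theta$. If both are small, then $\theta$ is near $0$ or $\pi$, and $r$ is near $F(\cos\theta)$ (Lemma 5).

## A The landscape under deterministic conditions

The *pattern* of an input is the list $(P_1,\dots,P_d)$ of diagonal $0/1$ matrices that mark the neurons with strictly positive pre-activation. The inputs with a given pattern form a *cell*. On that cell $G$ agrees with the *linear piece* $\Lambda=P_dW_d\cdots P_1W_1$.

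**Theorem 3.** *Let each $W_i$ satisfy the KC with constant $\epsilon>0$. Let $\|x_\star\|=1$, $y_\star=G(x_\star)$ and $M=y_\star y_\star^\top+H$, where $H$ is symmetric and*

$$|a^\top Ha|\le\eta\|a\|^2\quad\text{for every $a$ in the range of a linear piece.}\tag{1}$$

*If $\delta:=d^2\sqrt\epsilon+\eta$ is at most a small universal constant, then items 1–3 of Theorem 2 hold with $r_+=O(d^3\delta)$ and $r_-=O(\sqrt{d^3\delta})$.*

**Proposition 2.** *Under the hypotheses of Theorem 3, both parts of Proposition 1 hold with $\delta$ in place of $\beta$.*

### A.1 Notation

We write $a_+=\max(a,0)$ and $\hat x=x/\|x\|$. Matrix norms are spectral. The symbol $O(s)$ denotes a scalar or vector of norm at most a universal constant times $s$. Given inputs $x$ and $z$, we write $x_i$ and $z_i$ for the outputs of layer $i$, so that $x_0=x$ and $x_d=G(x)$. Finally,

$$F=\kappa^{\circ d},\qquad\rho_d=F(-1).$$

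Unrolling this composition gives the sum that defines $\rho_d$ in [6].

### A.2 Preliminaries

**The kernel.** Differentiation gives

$$\kappa'(\cos\theta)=1-\frac\theta\pi,\qquad\nabla_x\Phi(x,z)=\kappa'(\cos\theta)\,z+\frac{\sin\theta}\pi\|z\|\,\hat x.\tag{2}$$

Thus $\kappa$ is an increasing, $1$-Lipschitz, $C^1$ map of $[-1,1]$ onto $[0,1]$. Since $(s/\theta)\sin\theta\le\sin s\le s$ on $[0,\theta]$, we also have

$$\frac{\theta^2\sin\theta}{3\pi}\le\kappa(\cos\theta)-\cos\theta=\frac1\pi\int_0^\theta s\sin s\,ds\le\frac{\theta^3}{3\pi}.\tag{3}$$

**Lemma 1.** *On $[-1,1]$ we have $1/\pi\le F\le F(1)=1$ and $d^{-3}\kappa'\le F'\le1$. Moreover, $\rho_d\le1-d^{-3}$ and $\rho_d\to1$.*

*Proof.* As $d\ge2$, we have $F\ge\kappa(0)=1/\pi$. The upper bounds on $F$ and $F'$ are immediate.

Define $\theta_i\in[0,\pi]$ by $\cos\theta_i=\kappa^{\circ i}(\cos\theta)$. Then $\theta_1\le\pi/2$, and the sequence is nonincreasing by (3). For $i\ge1$,

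$$\frac{\theta_i^2\sin\theta_i}{3\pi}\le\cos\theta_{i+1}-\cos\theta_i\le(\theta_i-\theta_{i+1})\sin\theta_i.$$

So $a_i=\theta_i/3\pi$ satisfies $a_{i+1}\le a_i(1-a_i)\le a_i/(1+a_i)$. Since $a_1\le1/6$, induction gives $a_i\le1/(i+5)$. Taking $\theta=\pi$ shows that $\rho_d\to1$. By the chain rule,

$$F'(\cos\theta)=\kappa'(\cos\theta)\prod_{i=1}^{d-1}(1-3a_i),$$

and the product is at least

$$\prod_{i=1}^{d-1}\frac{i+2}{i+5}=\frac{60}{(d+2)(d+3)(d+4)}\ge d^{-3}.$$

Integrating $F'\ge d^{-3}\kappa'$ over $[-1,1]$ gives $1-\rho_d\ge d^{-3}$. ∎

**Nonsmooth points.** There are finitely many cells. Each is cut out by strict and weak homogeneous linear inequalities, so it is convex and invariant under positive scaling. Let $\mathcal L(x)$ be the set of linear pieces of the cells whose closure contains $x$. For such a cell, continuity gives $P_iW_ix_{i-1}=x_i$ for all $i$, and hence $\Lambda x=G(x)$. On that cell $f$ agrees with a polynomial whose gradient at $x$ is

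$$v_\Lambda=\Lambda^\top\big(G(x)G(x)^\top-M\big)G(x).$$

The set $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$, and these points may be taken outside any null set [4, Theorem 2.5.1]. We take them outside the cell boundaries. Also, for any $w\ne0$, convexity of the cells keeps $x+sw$ in a single cell for all small $s>0$. Therefore

$$\partial f(x)\subseteq V(x):=\operatorname{conv}\{v_\Lambda:\Lambda\in\mathcal L(x)\},\qquad D_wf(x)=\langle v',\hat w\rangle\ \text{ for some }v'\in V(x).\tag{4}$$

**Concentration.** The next three lemmas pass from one layer to the network and then to $f$. They are proved in Section A.5.

**Lemma 2.** *Let $W$ satisfy the KC with $0<\epsilon\le1/8$. Let $x\ne0$, and let $P$ be a diagonal $0/1$ matrix with $PWx=\operatorname{relu}(Wx)$. Then for all $u$ and $z$,*

$$\langle PWu,\operatorname{relu}(Wz)\rangle=\langle u,\nabla_x\Phi(x,z)\rangle+O(\sqrt\epsilon)\|u\|\|z\|.\tag{5}$$

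*Moreover,*

$$\|PW\|^2\le1+O(\epsilon^{1/3}).\tag{6}$$

**Lemma 3.** *Under the hypotheses of Theorem 3, every linear piece has norm at most $2$. If $x,z$ are unit vectors, $t=\langle x,z\rangle$ and $\Lambda\in\mathcal L(x)$, then*

$$\langle G(x),G(z)\rangle=F(t)+O(d\epsilon),\tag{7}$$

$$\Lambda^\top G(z)=F(t)\,x+F'(t)(z-tx)+O(d^2\sqrt\epsilon).\tag{8}$$

For $x\ne0$, put $r=\|x\|$ and $t=\cos\theta=\langle\hat x,x_\star\rangle$, and define

$$h_x=\big(r^2-F(t)^2\big)\hat x-F(t)F'(t)\,(x_\star-t\hat x).\tag{9}$$

The two terms are orthogonal, and $\|x_\star-t\hat x\|=\sin\theta$.

**Lemma 4.** *Under the hypotheses of Theorem 3, there is a universal constant $C_0$ such that for all $x\ne0$ and $v\in V(x)$,*

$$\|v/r-h_x\|\le E_x:=C_0\delta(1+r^2).$$

### A.3 Proof of Theorem 3

Let $x\ne0$ lie outside the two balls. Lemma 5 below shows that $\|h_x\|>3E_x$. By Lemma 4, any $v,v'\in V(x)$ then satisfy

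$$\langle v,v'\rangle/r^2\ge\|h_x\|^2-2E_x\|h_x\|-E_x^2>0.$$

Together with (4), this proves item 1.

If $0<r\le1/4$ and $v\in V(x)$, then Lemmas 1 and 4 give, for small $\delta$,

$$\langle x,v\rangle/r^2\le r^2-F(t)^2+E_x\le\frac1{16}-\frac1{\pi^2}+2C_0\delta<0.$$

This is item 2. Item 3 holds because $f(sv)-f(0)=\frac{s^4}4\|G(v)\|^4-\frac{s^2}2G(v)^\top MG(v)$ for $s>0$. ∎

#### A.3.1 Locating the zeros of $h_x$

**Lemma 5.** *Suppose that $6C_0\delta\le1$ and $\|h_x\|\le3E_x$. Then either $\|x-x_\star\|=O(d^3\delta)$ or $\|x+\rho_dx_\star\|=O(\sqrt{d^3\delta})$.*

*Proof.* The first term of (9) gives $r^2\le1+(1+r^2)/2$, so $r^2\le3$. Both terms of (9) are therefore $O(\delta)$. Since $F\ge1/\pi$ and $F'(t)\ge(\pi-\theta)/(\pi d^3)$, we obtain

$$|r-F(t)|=O(\delta),\qquad(\pi-\theta)\sin\theta=O(d^3\delta).$$

As $F$ is $1$-Lipschitz and bounded by $1$, every unit vector $e$ satisfies

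$$\|x-F(\langle e,x_\star\rangle)\,e\|\le|r-F(t)|+2\|\hat x-e\|.$$

If $\theta\le\pi/2$, take $e=x_\star$ and use $\|\hat x-e\|\le\theta\le(\pi-\theta)\sin\theta$. Otherwise take $e=-x_\star$ and use $\|\hat x-e\|^2\le(\pi-\theta)^2\le\frac\pi2(\pi-\theta)\sin\theta$. ∎

### A.4 Proof of Proposition 2

For $0<r\le2$, equations (1) and (7) give

$$4\big(f(x)-f(0)\big)=\|G(x)\|^4-2\langle G(x),y_\star\rangle^2-2G(x)^\top HG(x)=r^4-2r^2F(t)^2+O(\delta).$$

Let $\varrho=K_3d^{-3}\ge\delta$. On $\mathcal B(x_\star,\varrho)$ we have $(r,t)=(1,1)+O(\varrho)$, so the right side is $-1+O(\varrho)$. On $\mathcal B(-\rho_dx_\star,\varrho)$ we have $(r,t)=(\rho_d,-1)+O(\varrho)$, because $\rho_d\ge1/\pi$. There the right side is $-\rho_d^4+O(\varrho)$. Since $1-\rho_d^4\ge d^{-3}$, part A follows when $K_3$ is small.

The map $G$ is continuous and its linear pieces have norm at most $2$, so it is $2$-Lipschitz. Also $\|y_\star\|\ge1/2$ by (7). This proves part B. ∎

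### A.5 Supplementary proofs

*Proof of Lemma 2.* By homogeneity we may assume that $x$, $z$ and $u$ are unit vectors. For $|s|\le1/2$ we have, entrywise,

$$\operatorname{relu}(W(x+su))\ge PW(x+su)=\operatorname{relu}(Wx)+sPWu.$$

Pairing with the nonnegative vector $\operatorname{relu}(Wz)$ and using the KC gives

$$s\langle PWu,\operatorname{relu}(Wz)\rangle\le\Phi(x+su,z)-\Phi(x,z)+3\epsilon=s\langle u,\nabla_x\Phi(x,z)\rangle+O(s^2+\epsilon).$$

The last step uses that the gradient in (2) is $O(1)$-Lipschitz on $\mathcal B(x,1/2)$. This holds because $w\mapsto\hat w$ and $w\mapsto\angle(w,z)$ are $O(1)$-Lipschitz there. The two choices $s=\pm\sqrt\epsilon$ give (5).

For (6) we show that the inactive rows carry about half of $\|Wu\|^2$. All real $a,b$ satisfy

$$a_+^2-(a+b)_+(a-b)_+\le b^2\,1_{a>0}.$$

This is clear if $a\le0$. If $a>0$, then at most one of $a\pm b$ is negative, so $(a+b)_+(a-b)_+\ge a^2-b^2$.

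Let $s=\epsilon^{1/3}\le1/2$, and apply the inequality with $a=-(Wx)_j$ and $b=s(Wu)_j$. Since $a>0$ forces $P_{jj}=0$, summing over $j$ yields

$$\Phi_W(-x,-x)-\Phi_W(-x+su,-x-su)\le s^2\|(I-P)Wu\|^2.$$

The vectors $-x\pm su$ have inner product $1-s^2$ and make an angle $O(s)$. By the KC and (3), the left side is $s^2+O(s^3+\epsilon)=s^2(1+O(s))$. Thus $\|(I-P)Wu\|^2\ge1-O(s)$. On the other hand,

$$\|Wu\|^2=\Phi_W(u,u)+\Phi_W(-u,-u)\le2+2\epsilon.$$

Subtracting gives (6). ∎

*Proof of Lemma 3.* By the KC, each layer multiplies squared norms by a factor in $[1-\epsilon,1+\epsilon]$. So $\|x_i\|$ and $\|z_i\|$ are $1+O(d\epsilon)$. Put $\tau_i=\langle\hat x_i,\hat z_i\rangle$ and $t_i=\kappa^{\circ i}(t)$. The KC also gives $\tau_{i+1}=\kappa(\tau_i)+O(\epsilon)$. As $\kappa$ is $1$-Lipschitz, $\tau_i=t_i+O(d\epsilon)$, which proves (7). Since $\arccos$ is $\frac12$-Hölder, we also get

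$$\kappa'(\tau_i)=\kappa'(t_i)+O(\sqrt{d\epsilon}).\tag{10}$$

Let $\Lambda=P_dW_d\cdots P_1W_1\in\mathcal L(x)$. Lemma 2 applies to each $P_iW_i$ at the point $x_{i-1}$. Since $d\epsilon^{1/3}\le\delta^{2/3}$ is small, (6) shows that every partial product $P_iW_i\cdots P_1W_1$ has norm at most $2$. Every nonzero linear piece belongs to $\mathcal L(x)$ for some unit $x$, so the first claim follows.

The component of (8) along $x$ follows from (7), because $\Lambda x=G(x)$. For the other components, take a unit vector $u\perp x$ and set $u_0=u$ and $u_i=P_iW_iu_{i-1}$. Then $\|u_i\|\le2$.

First apply (5) to the pair $(x_i,x_i)$, where the gradient in (2) equals $x_i$:

$$\langle u_{i+1},x_{i+1}\rangle=\langle u_i,x_i\rangle+O(\sqrt\epsilon).$$

Hence $\langle u_i,x_i\rangle=O(d\sqrt\epsilon)$ for all $i$. Now apply (5) to the pair $(x_i,z_i)$. The second term of the gradient is a bounded multiple of $x_i$, so it contributes only $O(d\sqrt\epsilon)$. With (10) we obtain

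$$\langle u_{i+1},z_{i+1}\rangle=\kappa'(t_i)\langle u_i,z_i\rangle+O(d\sqrt\epsilon),\qquad0\le i<d.$$

The factors $\kappa'(t_i)$ lie in $[0,1]$, and their product is $F'(t)$. Therefore

$$\langle\Lambda u,G(z)\rangle=F'(t)\langle u,z\rangle+O(d^2\sqrt\epsilon)$$

for every unit $u\perp x$, which completes the proof of (8). ∎

*Proof of Lemma 4.* By convexity it suffices to treat $v=v_\Lambda$ with $\Lambda\in\mathcal L(x)=\mathcal L(\hat x)$. We have

$$v_\Lambda/r=r^2\|G(\hat x)\|^2\,\Lambda^\top G(\hat x)-\langle G(\hat x),y_\star\rangle\,\Lambda^\top y_\star-\Lambda^\top H\Lambda\hat x.$$

By Lemma 3 with $z=\hat x$, the first term is $r^2(\hat x+O(\delta))$. By Lemma 3 with $z=x_\star$, the second is $F(t)^2\hat x+F(t)F'(t)(x_\star-t\hat x)+O(\delta)$. By (1) and the symmetry of $H$, the third has norm at most $\eta\|\Lambda\|^2\le4\delta$. ∎

## B Proofs for the random models

It remains to verify the KC and the noise bound (1). We use the standard fact that, for $0<s\le1$, the unit sphere of a $p$-dimensional space has an $s$-net of at most $(1+2/s)^p$ points [15, Corollary 4.2.13].

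**Lemma 6.** *Let $W\in\mathbb R^{m\times p}$ have i.i.d. $\mathcal N(0,2/m)$ entries, with $0<\epsilon\le1/2$ and $m\ge c\,\epsilon^{-2}\log(1/\epsilon)\,p$. Then $W$ satisfies the KC with constant $\epsilon$ with probability at least $1-e^{-p}$.*

*Proof.* By homogeneity it suffices to consider unit vectors $x,z$. The quantity $\Phi_W(x,z)$ is the average of $m$ independent copies of $2\langle g,x\rangle_+\langle g,z\rangle_+$, where $g\sim\mathcal N(0,I_p)$. In polar coordinates, the mean of this variable is

$$\frac2\pi\int_\theta^\pi\sin\phi\,\sin(\phi-\theta)\,d\phi=\Phi(x,z).$$

The variable is at most $\langle g,x\rangle^2+\langle g,z\rangle^2$, so its sub-exponential norm is $O(1)$. Bernstein's inequality [15, Corollary 2.8.3] gives, for a universal $c'>0$,

$$\mathbb P\big(|\Phi_W(x,z)-\Phi(x,z)|>\epsilon/2\big)\le2e^{-c'\epsilon^2m}.$$

A standard Gaussian $m\times p$ matrix with $p\le m$ has norm at most $3\sqrt m$, except with probability $2e^{-c'm}$ [15, Corollary 7.3.3]. On that event $\|W\|^2\le18$. By (2), the function $\Phi_W-\Phi$ is then $20$-Lipschitz in each argument on the unit ball. It is therefore enough to have error at most $\epsilon/2$ on all pairs from an $\epsilon/80$-net. The total failure probability is at most

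$$2(240/\epsilon)^{2p}e^{-c'\epsilon^2m}+2e^{-c'm},$$

which is below $e^{-p}$ when $c$ is large. ∎

**Lemma 7.** *For any fixed weights there is a set $\mathcal A\subset\mathbb R^n$ of at most $e^{4L}$ unit vectors such that every symmetric $H$ satisfies (1) with $\eta=2\max_{a\in\mathcal A}|a^\top Ha|$.*

*Proof.* Once $P_1,\dots,P_{i-1}$ are fixed, the pre-activations of layer $i$ are $n_i$ linear functionals $\ell_j$ on $\mathbb R^k$. Any $k+1$ of them satisfy a relation $\sum_jc_j\ell_j=0$ with some $c_j>0$. Among these, no input activates exactly the neurons with $c_j>0$, since the sum would then be positive. Thus no $k+1$ neurons are shattered. By the Sauer–Shelah lemma [15, Theorem 8.3.16], $P_i$ takes at most $\sum_{j\le k}\binom{n_i}j\le(n_i+1)^k$ values.

So there are at most $\prod_i(n_i+1)^k\le e^{2L}$ linear pieces. The range of each has dimension at most $k$, and its unit sphere has a $1/4$-net of at most $9^k\le e^{2L}$ points. Let $\mathcal A$ be the union of these nets.

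If $q$ is the maximum of $|a^\top Ha|$ on one of these spheres, then $a\mapsto a^\top Ha$ is $2q$-Lipschitz on it. Hence $q\le\max_{a\in\mathcal A}|a^\top Ha|+q/2$. ∎

We now condition on the weights and put $H=M-y_\star y_\star^\top$. In both models we show that, for a universal $C$ and each fixed unit vector $a$,

$$\mathbb P\big(|a^\top Ha|>C\omega\big)\le2e^{-5L}.\tag{11}$$

### B.1 Spiked Wigner Model

Here $H=\nu\mathcal H$, so $a^\top Ha\sim\mathcal N(0,2\nu^2/n)$. Its absolute value exceeds $2\nu\sqrt{s/n}$ with probability at most $2e^{-s}$. Taking $s=5L$ gives (11).

### B.2 Spiked Wishart Model

The entries of $Ya$ are i.i.d. $\mathcal N(0,\gamma^2)$, where $\gamma^2=\langle a,y_\star\rangle^2+\sigma^2\le\|y_\star\|^2+\sigma^2$. Thus $a^\top Ha=\gamma^2(X/N-1)$ with $X\sim\chi^2_N$. By [13, Lemma 1],

$$\mathbb P\big(|X/N-1|>2\sqrt{s/N}+2s/N\big)\le2e^{-s}.$$

Taking $s=5L$ again gives (11).

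### B.3 Proof of Theorem 2 and Proposition 1

By Lemma 6 and a union bound, all the matrices $\sqrt2\,W_i$ satisfy the KC, except with probability $\sum_ie^{-n_{i-1}}$. No independence between layers is used. By Lemma 7 and (11), condition (1) holds with $\eta=2C\omega$, except with probability $2e^{-L}\le2e^{-k\log n}$.

Now put $\lambda=2^{-d/2}\|x_\star\|$. Replace $W_i$ by $\sqrt2\,W_i$, divide the latent vectors by $\|x_\star\|$, and divide $M$ by $\lambda^2$. This divides $G(x)$ by $\lambda$, $H$ by $\lambda^2$ and $f$ by $\lambda^4$, and it leaves the ranges of the linear pieces unchanged.

The rescaled problem has $\|x_\star\|=1$ and $\eta=2C\bar\omega$, so $\delta=O(\beta)$. When $K_1$ is small, it satisfies the hypotheses of Theorem 3 and Proposition 2. Undoing the scaling proves Theorem 2 and Proposition 1. ∎
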